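# Depth, Width and the Worst-Case Rate of Learning Tree-Directed Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-directed topic model mixes latent Dirichlet allocation distributions, one for each of the $I$ paths of a rooted tree, here with $J$ nodes on every path. Chakraborty, Lei and Nguyen (2024) controlled the error in estimating the union of its topic polytopes through an inverse bound with exponent $(1\vee\alpha)J-1$, where $\alpha$ is the known Dirichlet parameter. We study how far this exponent can be lowered, uniformly over models whose word and path probabilities are bounded below and whose topics along each path are well conditioned. For $\alpha<1$ and every such tree, the best exponent is $\kappa=\alpha\min\{J-1,\,1+\lfloor\log_2 I\rfloor\}$. For $\alpha\ge1$ and trees with sufficiently many paths, it is $\kappa=\alpha(J-1)$. On these trees the earlier exponent is therefore optimal exactly when $\alpha=1$. In both cases, the minimax Hausdorff error from $m$ documents of length $n\ge m^{2/\kappa}$ is $m^{-1/\kappa}$ up to logarithmic factors.

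## 1 Introduction

Latent Dirichlet allocation (LDA) represents the word distribution of a document as a random point of a polytope spanned by topics (Blei et al., 2003). Hierarchical versions place the topics on a tree and let each document use a single path (Blei et al., 2010). The corpus then lies near a union of polytopes that share vertices.

Chakraborty, Lei and Nguyen (2024), hereafter CLN, developed an estimation theory for this model on a finite tree. Its main tool is an *inverse bound*. If the unions of polytopes of two models are at Hausdorff distance $\epsilon$, then their distributions of long documents are at total variation distance at least of order $\epsilon^{(1\vee\alpha)J-1}$. The resulting contraction rate deteriorates with the depth $J$. CLN observed faster convergence in simulations and asked for tighter bounds.

The depth enters their proof through the mass of a small ball, and this step looks wasteful. Moving a vertex of one simplex moves whole facets, which carry much more mass than a ball. We show that in a hierarchy the facets of different paths can cancel, so that two models differ appreciably only near one corner. The depth then affects every estimator, however long the documents are.

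Cancellation requires enough paths. Our basic example uses $2^{r-1}$ paths in each model to confine the difference to a face of codimension $r$. The main technical result is that, for $\alpha<1$, no arrangement of well-conditioned simplices does better, even if it involves many different scales. Thus the exponent depends on the smaller of the depth and the logarithm of the number of paths.

Our contributions, for known $\alpha$ and under the regularity conditions (C1)–(C3) of Section 2, are the following.

- (i) Explicit pairs of hierarchies that are hard to distinguish at any document length. At $\alpha=1$ they attain the exponent of CLN, provided that $I\ge2^{J-2}$ or the root has at least $J-1$ children.
- (ii) An inverse bound for the squared Hellinger distance. Its exponent is optimal on every tree when $\alpha<1$, and on sufficiently wide trees when $\alpha\ge1$.
- (iii) In the same cases, the minimax rate for long documents up to logarithmic factors, together with an improved posterior contraction rate.

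Section 2 describes the model and earlier work. Section 3 gives the examples, Section 4 the inverse bound and Section 5 the rates. Section 6 lists what remains open. Complete proofs are in the appendices.

**Notations:** $\Delta^{V-1}$ is the probability simplex in $\mathbb R^V$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $d_{\mathcal H}$ for the Hausdorff distance, $d_{\rm TV}$ for total variation, and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Thus $h^2\le d_{\rm TV}\le\sqrt2\,h$. The image of a measure $\mu$ under a map $A$ is $A_\#\mu$. We set $t_+^{\alpha-1}=0$ for $t\le0$. Constants in the theorems depend only on $(\alpha,I,J,V,\sigma)$, which are introduced below, and never on $m$ or $n$.

## 2 Preliminaries

### 2.1 Tree-directed topic models

Fix $\alpha>0$ and $V\ge J\ge2$. Let $\mathcal T$ be a rooted tree with $K$ nodes and $I$ root-to-leaf paths, each containing $J$ nodes. A parameter $\omega=(\rho,\pi)$ consists of an injective *topic map* $\rho$ from the nodes to $\Delta^{V-1}$ and path probabilities $\pi\in\Delta^{I-1}$. The topics on path $i$ are the columns of $\Theta_i=(\theta_{i1},\dots,\theta_{iJ})\in\mathbb R^{V\times J}$. A document of $n$ words is generated by

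$$i\sim{\rm Cat}(\pi),\qquad \beta\sim{\rm Dir}_J(\alpha),\qquad \eta=\Theta_i\beta,\qquad X_1,\dots,X_n\mid\eta\overset{iid}\sim{\rm Cat}(\eta).$$

Its distribution is $p_{n,\omega}$, and a corpus consists of $m$ independent documents. The vector $\hat\eta$ of word frequencies in a document satisfies Hoeffding's inequality,

$$P(\|\hat\eta-\eta\|>t\mid\eta)\le2V\exp(-2nt^2/V).\tag{1}$$

Let $\mathcal S(\omega)=\bigcup_i{\rm conv}\,\Theta_i$. The *union Hausdorff metric* of CLN is $d_{\mathcal{UH}}(\omega,\omega')=d_{\mathcal H}(\mathcal S(\omega),\mathcal S(\omega'))$.

We work on the class $\Omega_\sigma$ of parameters that satisfy the following conditions.

- **(C1)** Every entry of every topic is at least $\sigma$.
- **(C2)** Every path probability is at least $\sigma$.
- **(C3)** The smallest singular value of every $\Theta_i$ is at least $\sigma$.

Here $0<\sigma\le\sigma_0(\alpha,I,J,V)$, where $\sigma_0$ is small enough for the class to contain our examples. The first two conditions are those of CLN. The third makes each component a nondegenerate simplex. It does not restrict the relative position of different paths.

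### 2.2 Earlier work

Theorem 4 of CLN extends an argument of Nguyen (2015) for a single polytope. It states that, under (C2) and for small $\epsilon=d_{\mathcal{UH}}(\omega,\omega')$,

$$c\,\epsilon^{(1\vee\alpha)J-1}\le d_{\rm TV}(p_{n,\omega},p_{n,\omega'})+6V\exp(-n\epsilon^2/8V).\tag{2}$$

This bound is uniform in both parameters. Their Theorem 5 deduces the posterior contraction rate

$$\Big[\log(m\vee n)\Big(\frac1m+\frac1n\Big)\Big]^{1/(2[(1\vee\alpha)J-1])}.\tag{3}$$

For a single LDA component, Do et al. (2025) obtain inverse bounds at fixed document length through a correspondence with mixtures of product distributions. Nguyen and Ho (2026) obtain minimax rates in terms of the separation between topics. Chakraborty and Nguyen (2026) prove parametric contraction for mixtures of polytope-supported measures with additive noise, under geometric conditions on the true components. Estimation of one polytope or simplex from uniform samples is studied by Brunel (2013) and, with noise, by Saberi et al. (2025). To our knowledge, neither the best exponent in (2) nor the corresponding minimax rate was known.

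Several classical ideas enter our arguments. The rate $m^{-1/\alpha}$ for locating an endpoint of a density that behaves like $t_+^{\alpha-1}$, $\alpha<2$, is found in Ibragimov and Has'minskii (1981). Matching moments of nearby components is the usual source of lower bounds for finite mixtures, where it gives the worst-case rate $m^{-1/(4I-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). We also use the signed cone decomposition of Varchenko (1987) and Lawrence (1991), and the bound of Frankl and Pach (1983) on null designs. The cases of these last two results that we need are proved below.

## 3 Nearly Indistinguishable Hierarchies

The exponent in all our results is

$$\kappa=\begin{cases}\alpha\min\{J-1,\ 1+\lfloor\log_2I\rfloor\},&\alpha<1,\\ \alpha(J-1),&\alpha\ge1.\end{cases}$$

For $\alpha\ge1$, our examples need a sufficiently wide tree. We use two conditions.

- **(W)** Either $\alpha<1$; or $2I\ge(\lfloor\alpha/2\rfloor+2)^{J-1}$; or $\alpha=1$ and the root has at least $J-1$ children.
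- **(W′)** The same, with $\lceil\alpha\rceil+1$ in place of $\lfloor\alpha/2\rfloor+2$.

If every internal node has at least two children, then (W) holds for all $\alpha<2$ and (W′) for all $\alpha\le1$.

**Example 1.** Let $J=3$, $\alpha=1$, and let $y$ denote barycentric coordinates in a triangle $\theta_1\theta_2\theta_3$. For $a\in\{0,1\}^2$, consider the subtriangle
$$\mathcal S_a=\{y:\ y_1\ge\epsilon a_1y_3,\ \ y_2\ge\epsilon a_2y_3,\ \ y_3\ge0\}.$$
All four have the vertices $\theta_1$ and $\theta_2$. Let one model use $\mathcal S_{00},\mathcal S_{11}$ and the other $\mathcal S_{10},\mathcal S_{01}$, with weights proportional to area. Only the first model reaches $\theta_3$, so $d_{\mathcal{UH}}$ is of order $\epsilon$. However,
$$1_{\mathcal S_{00}}+1_{\mathcal S_{11}}-1_{\mathcal S_{10}}-1_{\mathcal S_{01}}=1\{0\le y_1,y_2<\epsilon y_3\}.$$
The total variation distance is therefore $O(\epsilon^2)$ for every $n$.

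**Theorem 1.** *Assume (W). For every sufficiently small $\epsilon>0$ and every $n\ge1$, there are $\omega,\omega'\in\Omega_\sigma$ with*
$$c\epsilon\le d_{\mathcal{UH}}(\omega,\omega')\le C\epsilon,\qquad h^2(p_{n,\omega},p_{n,\omega'})\le C\epsilon^\kappa .$$
*Under (W′), the same holds with $d_{\rm TV}$ in place of $h^2$. If $V\ge K$, the $K$ topics of each parameter can be taken linearly independent.*

*Proof sketch:* Place the leaf topics on an $r$-dimensional grid of mesh $\epsilon$, and divide the grid between the two models by parity. With suitable weights, the difference of the latent densities is a product of $r$ finite differences of $t_+^{\alpha-1}$. Each factor contributes $\epsilon^\alpha$. For $\alpha=1$, a second construction writes the indicator of a set of diameter $O(\epsilon)$ as a signed sum of only $2(J-1)$ well-conditioned simplices with a common vertex. See Appendix A.

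**Remark 1.** Within each path, the topics in these examples stay well separated. Different paths may overlap and may carry nearly equal topics, as (2) permits. The linear independence of all $K$ topics comes from a small perturbation and is not uniform.

## 4 Inverse Bounds

We now show that no pair in $\Omega_\sigma$ is substantially harder to distinguish than those of Theorem 1.

**Theorem 2.** *There is $c>0$ such that, for all $n\ge1$ and all $\omega,\omega'\in\Omega_\sigma$, with $\epsilon=d_{\mathcal{UH}}(\omega,\omega')$,*
$$c\,\epsilon^\kappa\le h^2(p_{n,\omega},p_{n,\omega'})+\exp(-cn\epsilon^2).\tag{4}$$
*For $\alpha\ge1$, only condition (C2) is needed.*

*Proof sketch:* For $\alpha\ge1$, we refine the small-ball argument of Nguyen (2015) and CLN. For $\alpha<1$ that argument is insufficient, because an interior ball has mass only of order $\epsilon^{J-1}$.

Instead we magnify both models inside ellipsoids, which we call windows. In the limit, each path either disappears or becomes a measure on a simplicial cone. A Hausdorff discrepancy produces a window in which the two limits differ, and we show that there is a largest such window. Suppose that $r$ of its axes along a cone shrink to zero. Stretching any one of them must erase the difference. This forces the facets of the cones to form a null design, which needs at least $2^r$ cones. Hence $2^r\le2I$, and the window carries mass at least of order $\epsilon^{\alpha r}$. See Appendix B.

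**Corollary 1.** *Assume (W′). The smallest $\gamma$ for which an inequality*
$$c\,\epsilon^\gamma\le d_{\rm TV}(p_{n,\omega},p_{n,\omega'})+C\exp(-cn\epsilon^2),\qquad\epsilon=d_{\mathcal{UH}}(\omega,\omega'),$$
*holds for all $n$ and all pairs in $\Omega_\sigma$ with small $\epsilon$ is $\gamma=\kappa$. In particular, the exponent in (2) is optimal on $\Omega_\sigma$ if and only if $\alpha=1$.*

Indeed, $h^2\le d_{\rm TV}$ shows that $\gamma=\kappa$ is admissible. Theorem 1, with $n\ge\epsilon^{-3}$ and $\epsilon\to0$, excludes smaller values.

**Remark 2.**

1. The proof of Theorem 2 does not use the sharing of topics. It applies to two models on different trees with the same $I$ and $J$.
2. The best exponent can jump at $\alpha=1$. Suppose the tree consists of $J-1$ chains attached to the root. As $\alpha\uparrow1$, the exponent tends to $1+\lfloor\log_2(J-1)\rfloor$. At $\alpha=1$ it equals $J-1$.
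3. Condition (C3) cannot be dropped when $\alpha<1$. Appendix A.3 gives a counterexample.
4. For $\alpha<1$, the constant in (4) comes from a compactness argument and is not explicit.

## 5 Minimax and Posterior Contraction Rates

Define the minimax risk
$$R_{m,n}=\inf_{\hat{\mathcal S}}\ \sup_{\omega\in\Omega_\sigma}E_\omega\,d_{\mathcal H}(\hat{\mathcal S},\mathcal S(\omega)),$$
where the infimum is over estimators based on $m$ documents of length $n$.

**Theorem 3.** *For all $m,n\ge2$:*

*(a) $R_{m,n}\le C\big[(\log m/m)^{1/\kappa}+(\log n/n)^{1/2}\big]$.*

*(b) Under (W), $R_{m,n}\ge c\,m^{-1/\kappa}$.*

*(c) $R_{m,n}\ge c\,n^{-1/2}m^{-1/(4I-2)}$.*

*In particular, under (W) and for $n\ge m^{2/\kappa}$, the risk is $m^{-1/\kappa}$ up to a power of $\log m$.*

The inverse bound also applies to the posterior. Under their conditions on the prior, Theorem 3(b) of CLN states that the posterior of $p_{n,\omega}$ contracts in Hellinger distance at rate $\sqrt{\log(m\vee n)/m}$, when $m,n\to\infty$ with $\log n=o(m)$.

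**Corollary 2.** *Suppose the prior satisfies those conditions and is supported in $\Omega_\sigma$, and the true parameter lies in its support. As $m,n\to\infty$ with $\log n=o(m)$, the posterior contracts in $d_{\mathcal{UH}}$ at rate*
$$\big(\log(m\vee n)/m\big)^{1/\kappa}+(\log n/n)^{1/2}.$$

The proofs are in Appendix C.

**Remark 3.**

1. Compared with (3), the exponent of $m$ is at least doubled, and the exponent of $n$ no longer depends on the depth.
2. The first two experiments of CLN have $(I,J,\alpha)=(2,3,0.8)$ and $(4,3,1)$. For long documents, (3) gives $m^{-1/4}$ in both, ignoring logarithms. The minimax rates are $m^{-5/8}$ and $m^{-1/2}$.
3. CLN conjecture a parametric rate. Under (W) with $\kappa>2$, it cannot hold uniformly at any document length. An example is the complete binary tree with $\alpha=1$ and $J\ge4$. This does not contradict a parametric rate at a fixed parameter.
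4. No upper bound $C(m^{-a}+n^{-b})$ can hold with exponents $a>0$ and $b>1/2$ that are independent of $I$. To see this, take $m\asymp n^{b/a}$ and $I$ large in (c).

## 6 Conclusion

For well-conditioned paths and $\alpha<1$, the worst-case rate from long documents is determined by $\alpha$, $I$ and $J$, through the exponent $\alpha\min\{J-1,1+\lfloor\log_2I\rfloor\}$. On sufficiently wide trees the exponent is $\alpha(J-1)$ for every $\alpha$. The linear dependence on depth in (2) therefore cannot be removed.

We have not determined the exponent for $\alpha\ge1$ on narrow trees, or for $\alpha<1$ without (C3). The exact rate for $n\ll m^{2/\kappa}$ and the need for the logarithmic factors also remain open.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65.

Blei, D. M., Griffiths, T. L., and Jordan, M. I. (2010). The nested Chinese restaurant process and Bayesian nonparametric inference of topic hierarchies. *J. ACM*, 57.

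Blei, D. M., Ng, A. Y., and Jordan, M. I. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.*, 3.

Brunel, V.-E. (2013). Adaptive estimation of convex and polytopal support. arXiv:1309.6602.

Chakraborty, S., Lei, R., and Nguyen, X. (2024). Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327.

Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Frankl, P. and Pach, J. (1983). On the number of sets in a null $t$-design. *European J. Combin.*, 4.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46.

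Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Lawrence, J. (1991). Polytope volume computation. *Math. Comp.*, 57.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21.

Saberi, S. A. H., Najafi, A., Motahari, A., and Khalaj, B. H. (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.

Varchenko, A. N. (1987). Combinatorics and topology of the disposition of affine hyperplanes in real space. *Funct. Anal. Appl.*, 21.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48.

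## Appendix A: Proofs in Section 3

Fix linearly independent topics $\Theta=(\theta_1,\dots,\theta_J)$ with positive entries. We work in the coordinates $y$ given by $\eta=\Theta y$. By data processing, it suffices to bound the distances between the two laws of $y$.

In the constructions we allow different nodes to carry the same topic. For small $\epsilon$, all the parameters satisfy (C1)–(C3) with a constant $2\sigma_0$ independent of $\epsilon$. For fixed $n$ and $\epsilon$, both $p_{n,\omega}$ and $\mathcal S(\omega)$ are continuous in the topics. An arbitrarily small generic perturbation therefore makes the topic maps injective, and the topics linearly independent if $V\ge K$, while preserving all the bounds.

### A.1 Proof of Theorem 1: the grid construction

Choose integers $N\ge1$ and $1\le r\le J-1$ with $(N+1)^r\le2I$. Give every node on level $j<J$ the topic $\theta_j$. For $a\in\{0,\dots,N\}^r$, put $|a|=\sum_ja_j$, $\binom Na=\prod_j\binom N{a_j}$ and

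$$\theta^a=\frac{\theta_J+\epsilon\sum_{j\le r}a_j\theta_j}{1+\epsilon|a|}.$$

The leaves of $\omega$ carry the $\theta^a$ with $|a|$ even, and those of $\omega'$ carry the $\theta^a$ with $|a|$ odd. In each model, the weight of $\theta^a$ is proportional to $\binom Na(1+\epsilon|a|)^{-\alpha}$. Each parity class has at most $I$ elements. Surplus leaves repeat a topic and share its weight equally.

**Separation.** Every simplex is within $O(\epsilon)$ of ${\rm conv}\,\Theta$, so $d_{\mathcal{UH}}\le C\epsilon$. The point $\theta_J$ belongs to $\mathcal S(\omega)$. Every point of $\mathcal S(\omega')$ has $y\ge0$ and $y_j\ge\epsilon y_J$ for some $j<J$. It therefore has $1-y_J\ge\epsilon/(1+\epsilon)$, which gives $d_{\mathcal{UH}}\ge c\epsilon$.

**Densities.** Set $a_j=0$ for $r<j<J$. On the path ending at $\theta^a$, we have $\beta_j=y_j-\epsilon a_jy_J$ for $j<J$ and $\beta_J=(1+\epsilon|a|)y_J$. The Jacobian is $1+\epsilon|a|$. Up to the Dirichlet normalizing constant, the density of $y$ is thus $(1+\epsilon|a|)^\alpha f_a(y)$, where

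$$f_a(y)=y_J^{\alpha-1}\prod_{j<J}(y_j-\epsilon a_jy_J)_+^{\alpha-1}.$$

The two latent densities are the normalizations of $F=\sum_{|a|\text{ even}}\binom Naf_a$ and $F'=\sum_{|a|\text{ odd}}\binom Naf_a$. Define

$$\psi_\pm(t)=\sum_{l=0}^N(\pm1)^l\binom Nl(t-l)_+^{\alpha-1},\qquad H[\psi](y)=\prod_{j>r}y_j^{\alpha-1}\prod_{j\le r}(\epsilon y_J)^{\alpha-1}\psi\Big(\frac{y_j}{\epsilon y_J}\Big).$$

Then $F\pm F'=H[\psi_\pm]$, so

$$|F-F'|=H[|\psi_-|],\qquad(\sqrt F-\sqrt{F'})^2\le\frac{(F-F')^2}{F+F'}=H[\psi_-^2/\psi_+].$$

The function $H[\psi]$ is homogeneous of degree $J(\alpha-1)$. Its integral over $\Delta^{J-1}$ is therefore a constant multiple of its integral over $\{y>0:\sum_j y_j\le1\}$. For $\psi\ge0$, enlarge this domain to $\mathbb R_+^r\times[0,1]^{J-r}$ and integrate $y_1,\dots,y_r$ first. This gives

$$\int_{\Delta^{J-1}}H[\psi]\le C\Big(\epsilon^\alpha\int_0^\infty\psi\Big)^r.\tag{5}$$

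The functions $\psi_-^2/\psi_+\le|\psi_-|\le\psi_+$ are locally integrable. As $t\to\infty$, the $N$th difference $\psi_-(t)$ is $O(t^{\alpha-1-N})$, while $\psi_+(t)\ge t^{\alpha-1}$. Hence $\psi_-^2/\psi_+$ is integrable if $2N>\alpha$. Likewise $|\psi_-|$ is integrable if $N>\alpha$. It is also integrable if $N=\alpha$, because it then vanishes for $t>N$.

Normalization changes the bounds only by a constant factor. Indeed $\int F\ge\int f_0>0$, and $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|f\|$ in any normed space. Apply this to $F,F'$ in $L^1$ and to their square roots in $L^2$. We conclude that

$$h^2\le C\epsilon^{\alpha r}\ \text{ if }2N>\alpha,\qquad d_{\rm TV}\le C\epsilon^{\alpha r}\ \text{ if }N\ge\alpha.$$

For $\alpha<1$, take $N=1$ and $r=\kappa/\alpha$. For $\alpha\ge1$, take $r=J-1$, with $N=\lfloor\alpha/2\rfloor+1$ for $h^2$ and $N=\lceil\alpha\rceil$ for $d_{\rm TV}$. This covers the first two alternatives in (W) and (W′).

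### A.2 Proof of Theorem 1: few paths when $\alpha=1$

Suppose $\alpha=1$ and the root has at least $J-1$ children. Put $q=J-2$ and write $y=(s,t,z_1,\dots,z_q)\in\mathbb R^J$. Set $z_0=0$, $z_{q+1}=-\epsilon s$, and $\lambda_j=z_j-z_{j+1}$ for $0\le j\le q$. Then $\sum_j\lambda_j=\epsilon s$. For $0\le k\le q$ and $b\in\{0,1\}$, define the cone

$$\mathcal C_{k,b}=\{s>0,\ \ t>b\epsilon s,\ \ \lambda_j<0\text{ for }j<k,\ \ \lambda_j>0\text{ for }j>k\}.$$

Let $P_k$ be the indicator that $\lambda_j<0$ for $j<k$ and $\lambda_j>0$ for $j\ge k$. Almost everywhere, the conditions on $\lambda$ in $\mathcal C_{k,b}$ have indicator $P_k+P_{k+1}$. Also $P_{q+1}=0$ when $s>0$. Telescoping gives

$$\sum_{k,b}(-1)^{k+b}1_{\mathcal C_{k,b}}=1_{\mathcal R}\ \text{ a.e.},\qquad\mathcal R=\{0<t<\epsilon s,\ \lambda_j>0\text{ for all }j\}.\tag{6}$$

Write $\mathbf 1_{[j,l]}$ for the sum of the coordinate vectors of $z_j,\dots,z_l$. The $J$ generators of $\mathcal C_{k,b}$ are

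$$e_t,\qquad e_s+b\epsilon e_t-\epsilon\mathbf 1_{[k+1,q]},\qquad\mathbf 1_{[j,k]}\ \ (1\le j\le k),\qquad\mathbf 1_{[k+1,j]}\ \ (k<j\le q).$$

They are bounded and have determinant $\pm1$. For small $\epsilon$, their coordinate sums lie in $[1/2,J]$ and their coordinates are at least $-\epsilon$. Intersect the closed cones with the hyperplane $\sum_j y_j=1$ and apply $\Theta$. This yields uniformly well-conditioned simplices in the interior of $\Delta^{V-1}$, all with the vertex $\Theta e_t$.

Let $\omega$ use the $J-1$ simplices with $k+b$ even and $\omega'$ the other $J-1$, with weights proportional to volume. Both fit on $\mathcal T$. Put $\Theta e_t$ at the root, assign one simplex to each child of the root, and use its other vertices level by level in that child's subtree. Repeated simplices share their weight.

The section of $\mathcal R$ has diameter $O(\epsilon)$, so (6) gives $h^2\le d_{\rm TV}\le C\epsilon^{J-1}$. The section also contains a relative ball of radius $c\epsilon$, centered where $t=\epsilon s/2$ and all $\lambda_j$ are equal. Since $\mathcal R$ lies in $\mathcal C_{0,0}$ and meets no other cone, $d_{\mathcal{UH}}\ge c\epsilon$. Finally, the simplices $(k,0)$ and $(k,1)$ belong to different models and are $O(\epsilon)$ apart, so $d_{\mathcal{UH}}\le C\epsilon$. ∎

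### A.3 Failure of Theorem 2 without (C3)

In A.1 take $r=1$ and $N=2I-1$, but give every non-leaf node the topic $\theta_1$. Each component is now a segment, and $f_a$ becomes $y_J^{\alpha-1}(y_1-\epsilon ay_J)_+^{\alpha(J-1)-1}$. The same calculation gives $d_{\mathcal{UH}}\asymp\epsilon$, and $h^2\le C\epsilon^{\alpha(J-1)}$ whenever $4I-2>\alpha(J-1)$. For $I=1$, $J=3$ and $\alpha<1$, this exponent is $2\alpha$, whereas $\kappa=\alpha$.

## Appendix B: Proofs in Section 4

Exchanging the models if necessary, we may assume that some $x=\Theta_i\beta^*\in\mathcal S(\omega)$ is at distance $\epsilon>0$ from $\mathcal S(\omega')$. Note that $\epsilon\le\sqrt2$.

### B.1 Proof of Theorem 2 for $\alpha\ge1$

Put $\delta=\epsilon/8$ and consider the points $\beta=(1-\delta)\beta^*+\delta\gamma$ with $\gamma\in\Delta^{J-1}$. They satisfy $\|\Theta_i\beta-x\|\le\epsilon/4$. Every coordinate obeys $\beta_j\ge\delta\gamma_j$, and a coordinate with $\beta_j^*\ge1/J$ obeys $\beta_j\ge\gamma_j/J$. The map $\gamma\mapsto\beta$ has Jacobian $\delta^{J-1}$. Since $\alpha\ge1$, these points have Dirichlet probability at least $J^{1-\alpha}\delta^{\alpha(J-1)}$.

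Let $A=\{\|\hat\eta-x\|\le\epsilon/2\}$ and $\xi=2V\exp(-n\epsilon^2/8V)$. By (1) and (C2), $P_\omega(A)\ge c\epsilon^\kappa-\xi$ and $P_{\omega'}(A)\le\xi$. Summing the inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ over $A$ gives $c\epsilon^\kappa\le4h^2+3\xi$. This implies (4). ∎

### B.2 Measures on cones

For the rest of this appendix, $0<\alpha<1$. We consider sequences indexed by $\nu$ and usually suppress the index. Limits in $\nu$ are taken along a fixed non-principal ultrafilter. Thus every real sequence has a limit in $[-\infty,\infty]$, and any choice among finitely many options may be assumed independent of $\nu$. We write $a\lesssim b$ if $\lim a/b<\infty$. Convergence of measures is vague, that is, tested against continuous functions of compact support.

For linearly independent $b=(b_1,\dots,b_J)$ in $\mathbb R^V$, let $T_b$ be the image of the measure $\prod_jt_j^{\alpha-1}dt$ on $\mathbb R_+^J$ under $t\mapsto\sum_jt_jb_j$. Put ${\rm vol}(b)=\|b_1\wedge\dots\wedge b_J\|$. Multiplying one $b_j$ by $\lambda>0$ multiplies $T_b$ by $\lambda^{-\alpha}$. Hence

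$$\tau_{\mathcal C}={\rm vol}(b)^\alpha\,T_b$$

depends only on the cone $\mathcal C$ generated by $b$. Below, every cone denoted by $\mathcal C$ has $J$ linearly independent generators.

**Lemma B.1.** *The measures $\tau_{\mathcal C}$ of distinct cones are linearly independent.*

*Proof.* Suppose a finite sum $\sum\gamma_{\mathcal C}\tau_{\mathcal C}$ vanishes. Fix one of its cones $\mathcal C_0$, with span $E$. Cones with a different span give $E$ measure zero, so we may discard them. On a cone spanning $E$, the density of $\tau_{\mathcal C}$ is a positive multiple of $\prod_j\ell_j^{\alpha-1}$, where the linear forms $\ell_j$ define the facets.

Choose an interior point $y_0$ of $\mathcal C_0$ that lies on none of the facet hyperplanes. Choose a line $z\mapsto y_0+zy_1$ in $E$ that meets all these hyperplanes, distinct ones at distinct points. Near $z=0$,

$$\sum_{\mathcal C\ni y_0}\gamma_{\mathcal C}\,c_{\mathcal C}\prod_{p\in Z_{\mathcal C}}(1-z/p)^{\alpha-1}=0,$$

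where $c_{\mathcal C}>0$ and $Z_{\mathcal C}$ is the set of $J$ crossing points of $\mathcal C$. Among cones containing $y_0$, the set $Z_{\mathcal C}$ determines $\mathcal C$.

Analytic continuation around a crossing point $p$ multiplies a term by $e^{2\pi\sqrt{-1}\,\alpha}\ne1$ if $p\in Z_{\mathcal C}$, and leaves it unchanged otherwise. The products are thus joint eigenvectors with distinct lists of eigenvalues, so they are linearly independent. Hence $\gamma_{\mathcal C_0}=0$. ∎

**Lemma B.2.** *Let $b$ be a sequence of $J$-tuples with ${\rm vol}(b)\gtrsim1$.*

*(i) If $\prod_j\|b_j\|\lesssim1$, then the vectors $\lim b_j/\|b_j\|$ are linearly independent. If $\mathcal C$ is their cone, then $T_b\to(\lim{\rm vol}(b))^{-\alpha}\tau_{\mathcal C}$.*

*(ii) If $\prod_j\|b_j\|\to\infty$, then $T_b\to0$.*

*Proof.* In case (i), the normalized vectors have volume bounded below. The claim follows by scaling and dominated convergence.

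For (ii), use Gram–Schmidt to write $b=QU\,{\rm diag}(g)$. Here $Q$ has orthonormal columns, $U$ is upper triangular with unit diagonal, and $\prod_j g_j={\rm vol}(b)$. The mass that $T_b$ gives to the centered ball of radius $R$ is

$${\rm vol}(b)^{-\alpha}\int_{\{t>0:\ \|Ut\|\le R\}}\prod_jt_j^{\alpha-1}\,dt.\tag{7}$$

Given $t_{j+1},\dots,t_J$, the variable $t_j$ lies in an interval of length $2R$. Since $\alpha<1$, the integral of $t_+^{\alpha-1}$ over any interval of length $l$ is at most $l^\alpha/\alpha$. So the integral in (7) is bounded by a constant $C_R$. This settles the case ${\rm vol}(b)\to\infty$.

Otherwise the product of the column norms of $U$ tends to infinity, so some entry satisfies $|U_{kl}|\to\infty$. Fix $M>1$. By the same iterated integration, the region where some $t_j>M$ contributes at most $C_RM^{\alpha-1}$. On $[0,M]^J$, integrate $t_l$ first, over an interval of length $2R/|U_{kl}|$. This region contributes at most $C_RM^{\alpha(J-1)}|U_{kl}|^{-\alpha}$, which tends to zero. Now let $M\to\infty$. ∎

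The lemma holds along every ultrafilter, so it also applies to ordinary limits.

### B.3 Windows

Suppose that Theorem 2 fails. Taking $c=1/\nu$ in (4) gives sequences $n,\omega,\omega',\epsilon$ such that

$$h^2(p_{n,\omega},p_{n,\omega'})=o(\epsilon^\kappa),\qquad e^{-\delta n\epsilon^2}=o(\epsilon^\kappa)\quad\text{for every fixed }\delta>0.\tag{8}$$

Number the paths of $\omega$ by $k=1,\dots,I$ and those of $\omega'$ by $k=I+1,\dots,2I$. Put

$$\mu=\sum_{k\le I}\pi_kT_{\Theta_k},\qquad\mu'=\sum_{k>I}\pi_kT_{\Theta_k},\qquad a_k=\pm\lim\pi_k{\rm vol}(\Theta_k)^{-\alpha},$$

with the plus sign for $k\le I$ and the minus sign otherwise. By (C2) and (C3), every $a_k$ is finite and nonzero.

**Definition B.1.** A *window* is a sequence $B$ of invertible $V\times V$ matrices with $\|B\|\lesssim1$ and $\|B^{-1}\|\lesssim1/\epsilon$. Its *size* and its magnified measures are

$$s(B)=\epsilon^{J-V}|\det B|,\qquad\mu_B=s(B)^{-\alpha}(B^{-1})_\#\mu,\qquad\mu'_B=s(B)^{-\alpha}(B^{-1})_\#\mu'.$$

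Path $k$ is *visible* in $B$ if $s(B)\prod_j\|B^{-1}\theta_{kj}\|\lesssim1$.

**Lemma B.3.** *Let $B$ be a window. For a visible path $k$, we have $s(B)\prod_j\|B^{-1}\theta_{kj}\|\asymp1$, and the limiting directions of the $B^{-1}\theta_{kj}$ generate a cone $\mathcal C_k$. Both $\mu_B$ and $\mu'_B$ converge, and*

$$D_B:=\lim\,(\mu_B-\mu'_B)=\sum_{\mathcal C}\lambda_{\mathcal C}\Big(\sum_{k\text{ visible},\ \mathcal C_k=\mathcal C}a_k\Big)\tau_{\mathcal C},\qquad\lambda_{\mathcal C}>0.\tag{9}$$

*Proof.* Path $k$ contributes $\pi_kT_b$, where $b=s(B)^{1/J}B^{-1}\Theta_k$. The norm of the exterior power $\wedge^JB$ is the product of the $J$ largest singular values of $B$. The other singular values are $\gtrsim\epsilon$, so $\Lambda=\wedge^JB/s(B)$ is bounded. Moreover,

$$\theta_{k1}\wedge\dots\wedge\theta_{kJ}=\Lambda\,(b_1\wedge\dots\wedge b_J).$$

By (C3), it follows that $\prod_j\|b_j\|\ge{\rm vol}(b)\gtrsim1$, and Lemma B.2 applies. Invisible paths contribute zero in the limit.

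For a visible path with cone $\mathcal C$, let $\xi_{\mathcal C}$ be a unit $J$-vector representing the span of $\mathcal C$. The last display gives $\lim{\rm vol}(\Theta_k)=\|(\lim\Lambda)\xi_{\mathcal C}\|\lim{\rm vol}(b)$. Thus (9) holds with $\lambda_{\mathcal C}=\|(\lim\Lambda)\xi_{\mathcal C}\|^\alpha>0$. ∎

Call $B$ *active* if $D_B\ne0$. By Lemma B.1, this means that some inner sum in (9) is nonzero. The $a_k$ do not depend on $B$. Activity therefore depends only on which paths are visible and which of them have the same cone.

**Lemma B.4.** *No active window satisfies $s(B)^\alpha\gtrsim\epsilon^\kappa$.*

*Proof.* Let $s(B)^\alpha\gtrsim\epsilon^\kappa$, and let $\phi\ge0$ be Lipschitz with compact support. For $\eta\in\Delta^{V-1}$, define

$$\Phi(\eta)=\frac{\Gamma(\alpha)^J}{\Gamma(J\alpha)}\int_0^\infty\phi(tB^{-1}\eta)\,t^{J\alpha-1}\,dt.$$

Polar coordinates on $\mathbb R_+^J$ give $E_\omega\Phi(\eta)=s(B)^\alpha\int\phi\,d\mu_B$. Since $\|B\|\lesssim1$ and $\|\eta\|\ge V^{-1/2}$, only a bounded range of $t$ contributes. In particular, $0\le\Phi\le C$.

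Fix a small $\delta>0$. If $\|\hat\eta-\eta\|\le\delta\epsilon$, then $\|tB^{-1}(\hat\eta-\eta)\|\le C\delta\le1$ on that range. Let $A$ be the closed unit neighborhood of the support of $\phi$. By (1),

$$|E_\omega\Phi(\hat\eta)-E_\omega\Phi(\eta)|\le C\delta\,s(B)^\alpha\mu_B(A)+Ce^{-2n\delta^2\epsilon^2/V}.$$

Divide by $s(B)^\alpha$, use (8), and then let $\delta\to0$. This yields

$$\lim s(B)^{-\alpha}E_\omega\Phi(\hat\eta)=\lim\int\phi\,d\mu_B,$$

and likewise for $\omega'$. On the other hand, the triangle inequality in $\ell^2$ gives

$$\Big|\sqrt{E_\omega\Phi(\hat\eta)}-\sqrt{E_{\omega'}\Phi(\hat\eta)}\Big|\le C\,h(p_{n,\omega},p_{n,\omega'})=o\big(s(B)^{\alpha/2}\big).$$

Hence $\int\phi\,dD_B=0$ for all such $\phi$, and $D_B=0$. ∎

It remains to find a large active window. For a path $k$, let the columns of $Q_k$ be an orthonormal basis of the orthogonal complement of its topics. For a sequence $v$ in $\mathbb R^J$, put

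$$B_{k,v}=\big(e^{v_1}\theta_{k1},\dots,e^{v_J}\theta_{kJ},\ \epsilon Q_k\big).$$

By (C3), this is a window exactly when $\epsilon\lesssim e^{v_j}\lesssim1$ for all $j$. Its size is ${\rm vol}(\Theta_k)e^{\sum_j v_j}$.

**Lemma B.5.** *Some active window has size $\gtrsim\epsilon^{J-1}$.*

*Proof.* Recall the point $x=\Theta_i\beta^*$. If $y=t\eta'$ with $t\ge0$ and $\eta'\in\mathcal S(\omega')$, then summing coordinates gives $|t-1|\le\sqrt V\|y-x\|$. Consequently

$$\epsilon\le\|\eta'-x\|\le(1+\sqrt V)\|y-x\|.\tag{10}$$

Put $w_j=\beta_j^*+\epsilon/(2J(1+\sqrt V))$ and $B=B_{i,\log w}$. Since $\max_jw_j\ge1/J$, we have $s(B)\gtrsim\epsilon^{J-1}$. Path $i$ is visible, and its cone is generated by $e_1,\dots,e_J$.

Suppose $B$ is not active. Since $a_i>0$, some path $k$ of $\omega'$ has the same cone. After reordering its topics, $b_j=B^{-1}\theta_{kj}/\|B^{-1}\theta_{kj}\|\to e_j$. So there are $t_j\to1$ such that the first $J$ coordinates of $\sum_j t_jb_j$ equal $1$ and the others tend to zero. Then

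$$y=B\sum_jt_jb_j=\Theta_iw+o(\epsilon)$$

is a positive combination of the topics on path $k$. But $\|\Theta_iw-x\|\le\epsilon/(2(1+\sqrt V))$, which contradicts (10). ∎

### B.4 A largest active window

**Lemma B.6.** *Let $B$ be a window, and let $M_1,M_2,\dots$ be invertible matrices independent of $\nu$. Suppose that*
$$D^{(L)}:=|\det M_L|^{-\alpha}(M_L^{-1})_\#D_B\to D\qquad\text{as }L\to\infty.$$
*If the integers $L=L_\nu$ tend to infinity slowly enough and $BM_L$ is a window, then $D_{BM_L}=D$.*

*Proof.* For fixed $l$, we have $\mu_{BM_l}-\mu'_{BM_l}\to D^{(l)}$. Take a countable family $\phi_1,\phi_2,\dots$ of test functions that determines Radon measures. Let $L_\nu^*$ be the largest $L\le\nu$ such that, for all $l,l'\le L$, the integrals of $\phi_{l'}$ under these two measures differ by at most $1/L$. Then $L_\nu^*\to\infty$, and every $L_\nu\to\infty$ with $L_\nu\le L_\nu^*$ works. ∎

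**Lemma B.7.** *There is an active window $B^*$ such that $s(B)\lesssim s(B^*)$ for every active window $B$.*

*Proof.* **Step 1: reduction to the windows $B_{k,v}$.** An active window $B$ has a visible path $k$. Put $e^{v_j}=1/\|B^{-1}\theta_{kj}\|$. The matrix $B^{-1}B_{k,v}$ has bounded columns, and its determinant is of order one by Lemma B.3. It thus converges to an invertible matrix. So $B_{k,v}$ is an active window whose size is comparable to $s(B)$.

**Step 2: activity depends on finitely many comparisons.** Fix $k$. Call $c\,e^{\langle z,v\rangle}$ a monomial if $z\in\mathbb Z^J$ is fixed and $c$ is a sequence independent of $v$. For any topic $\theta$ of either model, each coordinate of $B_{k,v}^{-1}\theta$ is a monomial. So are the $2\times2$ minors of any two such vectors, and so is $s(B_{k,v})$.

The norm of a vector is comparable to its largest absolute coordinate. Two vectors have the same limiting direction exactly when their minors are negligible relative to the product of their norms and a coordinate of maximal order has the same sign in both. These signs do not depend on $v$. Visibility and equality of cones are therefore decided by whether certain ratios of nonzero monomials, finitely many in all, tend in absolute value to zero, to infinity or to neither.

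Taking logarithms gives a finite family of affine functions $\chi(v)=\langle z_\chi,v\rangle+c_\chi$, whose gradients $z_\chi$ are independent of $\nu$. Add the functions $v_j$ and $v_j-\log\epsilon$ to this family. The *type* of $v$ records, for each $\chi$, whether $\lim\chi(v)$ is $-\infty$, finite or $+\infty$. The type decides whether $B_{k,v}$ is an active window.

Call $\chi$ *tight* at $v$ if this limit is finite. Call $v$ *basic* if the tight gradients span $\mathbb R^J$.

**Step 3: moving to a basic point.** Suppose $B_{k,v}$ is active and $v$ is not basic. Choose $\zeta\ne0$ orthogonal to all tight gradients, with $\sum_j\zeta_j\ge0$. Some $\zeta_j$ is positive. The function $v_j$ is then not tight, so $v_j\to-\infty$.

For each $\chi$ with $\langle z_\chi,\zeta\rangle\ne0$, define $t_\chi$ by $\chi(v+t_\chi\zeta)=0$. Each $t_\chi$ tends to $+\infty$ or $-\infty$, and at least one tends to $+\infty$. Let $t$ be the smallest of those tending to $+\infty$, and put $v^*=v+t\zeta$.

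Between $v$ and $v^*$, every $\chi$ either is constant or does not change sign. So $B_{k,v^*}$ is a window. Its size is at least that of $B_{k,v}$, and its tight gradients span a strictly larger space.

If $L\to\infty$ with $L\le t$, then $v^*-L\zeta$ has the same type as $v$ and so gives an active window. Were $B_{k,v^*}$ inactive, Lemma B.6 with $M_L={\rm diag}(e^{-L\zeta},{\rm Id})$ and $D=0$ would contradict this. Thus $B_{k,v^*}$ is active. After at most $J$ such moves, we reach a basic point.

**Step 4: conclusion.** A basic $v$ is determined, up to a bounded sequence, by $k$ and by $J$ tight functions with independent gradients. The active basic windows therefore have only finitely many orders of size. At least one exists, by Lemma B.5 and Steps 1–3. Choose $B^*$ of the largest order. ∎

### B.5 Counting cones

**Lemma B.8** (Frankl and Pach, 1983). *Let $r\ge1$, and let $\gamma$ be a nonzero real function on the $r$-subsets of a finite set. If $\sum_{F\supset Z}\gamma_F=0$ for every $(r-1)$-set $Z$, then $\gamma$ is nonzero on at least $2^r$ sets.*

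*Proof.* By double counting, the same identity holds whenever $|Z|<r$. Identify sets with their indicator vectors. Then $\gamma$ annihilates all polynomials of degree less than $r$.

Suppose the support has fewer than $2^r$ points. Choose a coordinate that is not constant on it, and keep the points where this coordinate takes its less frequent value. At most $r-1$ such steps leave exactly one point. The product of the corresponding factors $x_l$ or $1-x_l$ has degree less than $r$ and is not annihilated by $\gamma$, a contradiction. ∎

**Lemma B.9.** *The window of Lemma B.7 satisfies $s(B^*)\gtrsim\epsilon^{1+\lfloor\log_2I\rfloor}$.*

*Proof.* Write $B=B^*$, $D_B=\sum\gamma_{\mathcal C}\tau_{\mathcal C}$ and $\mathcal N=\ker(\lim B)$. At most $2I$ cones occur in this sum.

**Step 1: stretching the window.** Let $u\in\mathcal N$ be a unit vector, and put $M_L={\rm Id}+(L-1)uu^\top$. If $L\to\infty$ with $L\le1/\|Bu\|$, then $BM_L$ is a window of size $L\,s(B)$. By maximality, it is inactive.

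We compute the limit required in Lemma B.6. Let $\mathcal C$ have unit generators $u_1,\dots,u_J$. Then

$$L^{-\alpha}(M_L^{-1})_\#\tau_{\mathcal C}={\rm vol}(u_1,\dots,u_J)^\alpha\,T_b,\qquad b_j=L^{1/J}M_L^{-1}u_j.$$

Since $\|\wedge^JM_L\|=L$, we have ${\rm vol}(b)\ge{\rm vol}(u_1,\dots,u_J)$. If no $u_j$ equals $\pm u$, then $\prod_j\|b_j\|\to\infty$, and the limit is zero by Lemma B.2(ii).

If some $u_j$ equals $\pm u$, then ${\rm vol}(b)={\rm vol}(u_1,\dots,u_J)$, and the limit is $\tau_{\mathcal C^u}$ by Lemma B.2(i). Here $\mathcal C^u$ is generated by that $u_j$ and the projections of the other generators onto $u^\perp$. In particular, $\mathcal C^u+\mathbb Ru=\mathcal C+\mathbb Ru$.

Lemma B.6 now gives $\sum\gamma_{\mathcal C}\tau_{\mathcal C^u}=0$, summed over the cones that have $u$ or $-u$ as a generator. By Lemma B.1, for every set $A$,

$$\sum\big\{\gamma_{\mathcal C}:\ u\text{ or }-u\text{ is a generator of }\mathcal C,\ \ \mathcal C+\mathbb Ru=A\big\}=0.\tag{11}$$

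**Step 2: the shrinking directions.** Choose $\mathcal C_0$ with $\gamma_{\mathcal C_0}\ne0$. Let $E$ be its span, and put $r=\dim(E\cap\mathcal N)$.

Consider any visible path $k$ whose cone spans $E$, and put $w_j=1/\|B^{-1}\theta_{kj}\|$. The unit generators of this cone satisfy $(\lim B)u_j=\lim w_j\theta_{kj}$. These images vanish exactly when $w_j\to0$, and the nonzero ones are linearly independent by (C3). So exactly $r$ generators lie in $\mathcal N$, and they form a basis of $E\cap\mathcal N$. Since every $w_j\gtrsim\epsilon$, Lemma B.3 gives

$$s(B)\asymp\prod_jw_j\gtrsim\epsilon^r.\tag{12}$$

It remains to prove $2^r\le2I$. We may assume $r\ge1$.

**Step 3: a null design.** A cone spanning $E$ is the intersection of $J$ half-spaces of $E$, one opposite each generator. Call a half-space *fixed* if its boundary contains $E\cap\mathcal N$, and *free* otherwise. By Step 2, every visible cone spanning $E$ has exactly $r$ free half-spaces. They are the ones opposite its generators in $\mathcal N$.

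Let $\mathcal F$ consist of the cones with $\gamma_{\mathcal C}\ne0$ that span $E$ and have the same fixed half-spaces as $\mathcal C_0$. Identify each member of $\mathcal F$ with its set of $r$ free half-spaces.

Let $Z$ be an $(r-1)$-subset of some $\mathcal C\in\mathcal F$, and let $u\in\mathcal N$ be the generator opposite the omitted half-space. The half-spaces in $Z$, together with the fixed ones, intersect in $A=\mathcal C+\mathbb Ru$. Their boundaries meet in the line $\mathbb Ru$. For this $A$, the nonzero terms of (11) are therefore exactly the members of $\mathcal F$ that contain $Z$.

The restriction of $\gamma$ to $\mathcal F$ thus satisfies the hypothesis of Lemma B.8. Hence $2^r\le|\mathcal F|\le2I$, and (12) completes the proof. ∎

### B.6 Proof of Theorem 2 for $\alpha<1$

Suppose the theorem fails. By Lemmas B.5, B.7 and B.9, there is an active window with both $s(B^*)\gtrsim\epsilon^{J-1}$ and $s(B^*)\gtrsim\epsilon^{1+\lfloor\log_2I\rfloor}$. Then $s(B^*)^\alpha\gtrsim\epsilon^\kappa$, which contradicts Lemma B.4. ∎

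## Appendix C: Proofs in Section 5

### C.1 Proof of Theorem 3(a) and Corollary 2

Let $n\ge2$. If $\epsilon\ge A\sqrt{\log n/n}$ for a large enough constant $A$, then $\exp(-cn\epsilon^2)\le n^{-cA^2}\le c\epsilon^\kappa/2$. Theorem 2 therefore gives, for all $\omega,\omega'\in\Omega_\sigma$,

$$d_{\mathcal{UH}}(\omega,\omega')\le C\Big[h(p_{n,\omega},p_{n,\omega'})^{2/\kappa}+\sqrt{\log n/n}\Big].\tag{13}$$

Corollary 2 follows from (13) and the Hellinger contraction rate quoted in Section 5.

For (a), we use the following theorem (Le Cam, 1973; Birgé, 1983). Suppose that a class of distributions has a Hellinger $\delta$-net with at most $e^{m\delta^2}$ elements, where $m\delta^2\ge1$. Then there is an estimator $\hat p$, based on $m$ observations and taking values in the class, such that $P(h(\hat p,p)>Ct\delta)\le Ce^{-t^2}$ for all $t\ge1$ and all $p$ in the class.

Coupling the paths, allocations and words of two models gives

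$$h^2(p_{n,\omega},p_{n,\omega'})\le d_{\rm TV}(p_{n,\omega},p_{n,\omega'})\le n\max_v\|\rho(v)-\rho'(v)\|_1+\|\pi-\pi'\|_1 .$$

Our class thus has a $\delta$-net with at most $(1+Cn/\delta^2)^{KV+I}$ elements, and we may take $\delta^2=C\log(mn)/m$. Integrating the tail bound in (13) yields

$$R_{m,n}\le C\big[(\log(mn)/m)^{1/\kappa}+(\log n/n)^{1/2}\big].$$

Applying this bound to the first $\min\{n,\lceil m^{1+2/\kappa}\rceil\}$ words of each document proves (a). ∎

### C.2 Proof of Theorem 3(b) and (c)

If $h^2(p_{n,\omega},p_{n,\omega'})\le1/(8m)$, then the two corpus distributions are at total variation distance at most $1/2$. Le Cam's two-point bound then gives $R_{m,n}\ge d_{\mathcal{UH}}(\omega,\omega')/4$. Part (b) follows from Theorem 1, with $\epsilon$ a small multiple of $m^{-1/\kappa}$.

For (c), put $N=2I-1$ and use the internal topics of A.1. For $0\le k\le N$, take the leaf topic $\theta_J+k\epsilon(\theta_1-\theta_J)$ with weight $2^{1-N}\binom Nk$. Assign the even values of $k$ to $\omega$ and the odd values to $\omega'$. The point $\theta_J\in\mathcal S(\omega)$ is at distance at least $c\epsilon$ from $\mathcal S(\omega')$.

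Condition on $\beta$ in both models, and call the conditional document distributions $p$ and $p'$. Put $\eta_0=\Theta\beta$ and $f(v)=\beta_J(\theta_1-\theta_J)_v/\eta_{0,v}$. Then $f$ has mean zero under $\eta_0$, and $|f|\le1/\sigma$. Component $k$ has likelihood ratio $\prod_{j\le n}(1+k\epsilon f(X_j))$ with respect to $\eta_0^{\otimes n}$.

The products of the $f(X_j)$ over distinct subsets of $\{1,\dots,n\}$ are orthogonal under $\eta_0^{\otimes n}$. Also $\sum_k(-1)^k\binom Nkk^l=0$ for $l<N$. Since $p\ge2^{1-N}\eta_0^{\otimes n}$, it follows that, for $n\epsilon^2\le1$,

$$2h^2(p,p')\le2^{N-1}\sum\frac{(p-p')^2}{\eta_0^{\otimes n}}\le2^{N+1}\sum_{l\ge N}\binom nl\Big(\frac{N\epsilon}\sigma\Big)^{2l}\le C(n\epsilon^2)^N.$$

By convexity of $h^2$, the same bound holds after integrating out $\beta$. Perturb the topics as in Appendix A, and take $\epsilon$ to be a small multiple of $n^{-1/2}m^{-1/(2N)}$. The two-point bound gives (c). ∎
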